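\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Short Proofs for Differentially Private Estimation\\ of Hawkes Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

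\begin{document}
\maketitle

\begin{abstract}
\noindent
Hawkes processes are often fitted to confidential event records. For this task, Zuo, Liu, Zhao and Zha proposed two noisy gradient algorithms, each with a privacy and a utility guarantee. We give short, self-contained proofs of these guarantees. Privacy of both algorithms, at exactly the original noise levels, follows from one pointwise inequality among three densities. The argument needs no composition theorem, tail bound or divergence. The utility bounds follow from the range of a quadratic loss and the symmetry of the noise. The original statements need a restriction on the privacy budget and, in one case, a corrected step size. Examples show that they are false otherwise.
\end{abstract}

\section{Introduction}

Hospital visits, payments and online messages arrive as streams in which one event makes later events more likely. The Hawkes process \citep{hawkes} is a standard model for such streams. Since a fitted model can expose the events behind it, one would like the estimation procedure to be differentially private \citep{dmns}.

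\citet{zuo} reduce the problem to least squares on bin counts. They solve it by noisy projected gradient descent when the parameter is bounded, and by noisy conditional gradient when it has low rank. Their main result is that these procedures are $(\epsilon,\delta)$-differentially private at explicit noise levels. They also bound the excess loss of each procedure.

The difficulty in the privacy proof is adaptivity: each gradient is evaluated at a point determined by earlier noise. The usual approach measures the leakage of one iteration, proves that this measure composes, and converts the total to $(\epsilon,\delta)$.

We avoid these three steps by introducing a third run of the algorithm. Let $f_0$ and $f_{-1}$ be the densities of the whole list of noisy gradients on two datasets. The third run uses gradients extrapolated from these two datasets, and has density $f_\lambda$. Convexity of a quadratic in one variable gives
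\begin{equation}\label{eq:key}
f_0\le\max\{e^\epsilon f_{-1},\ \delta f_\lambda\}\qquad\text{at every point.}
\end{equation}
Integrating \eqref{eq:key} over an event gives the definition of privacy.

Our contributions are the following: (1) We prove both privacy guarantees from \eqref{eq:key}, with the original constants and for a wider range of $\epsilon$ than the original composition argument allows; (2) We prove both utility guarantees without the last-iterate theorem and the Gaussian width estimate used in the original proofs.

Section~\ref{sec:background} compares our argument with earlier ones, and Section~\ref{sec:def} fixes the notion of privacy. Section~\ref{sec:alg} states the guarantees. Section~\ref{sec:examples} shows why their hypotheses are needed, and Section~\ref{sec:conclusion} concludes.

\vspace{0.1in}
\noindent{\bf Notations:} We write $\fro{\cdot}$, $\|\cdot\|_*$ and $\op{\cdot}$ for the Frobenius, nuclear and operator norms, and $\ip{\cdot}{\cdot}$ for the Frobenius inner product. Throughout, $\epsilon>0$ and $0<\delta<1$.

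\section{Background}\label{sec:background}

\noindent$\diamond$ \textbf{Hawkes process.} A $d$-variate Hawkes process $N$ has conditional intensity $\eta+\int_{s<t}H(t-s)\,N(ds)$. \citet{kirchner} estimates $\eta$ and $H$ on a grid by regressing each bin count on its predecessors, and this is the estimator made private by \citet{zuo}. Private estimation with an exponential kernel is studied by \citet{ghassemi}.

\vspace{0.1in}
\noindent$\diamond$ \textbf{Privacy of noisy gradient methods.} The proof in \citet{zuo} follows the pattern of \citet{bst} and \citet{talwar}: a Gaussian tail bound in each iteration, a union bound, and the strong composition theorem \citep{drv}. The simplest earlier route that we know uses R\'enyi divergence \citep{abadi,bun,mironov}. In \citet{bun} it consists of the divergence between two Gaussians (Lemmas 2.4 and 2.5), composition and postprocessing (Lemmas 2.2 and 2.3), and a conversion to $(\epsilon,\delta)$ through a tail bound (Lemma 3.5). Gaussian differential privacy gives optimal constants, using trade-off functions \citep{drs} or an online simulation \citep{smith}.

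Our argument is closest to the R\'enyi route. A Gaussian with extrapolated mean appears when \citet[Lemma 2.4]{bun} complete the square, and \eqref{eq:key} is a pointwise form of the exponential tilting behind Chernoff bounds. \citet{cks} also use a pointwise inequality, to sharpen the conversion step. Our simplification is to extrapolate the entire run before integrating anything. Adaptivity then enters only through the fact that a density has total mass one, and nothing remains to be composed or converted. The method gives the same numerical bound as \citet[Lemma 3.5]{bun}.

\vspace{0.1in}
\noindent$\diamond$ \textbf{Utility of noisy gradient methods.} The original utility proofs invoke the last-iterate theorem of \citet{shamir} and, following \citet{talwar}, the Gaussian width of the feasible set. We need neither. We do keep the short induction of \citet{jaggi}, and write it out. To remove the noise from it, we combine two standard facts: a Gaussian is symmetric, and linear minimization is monotone in the objective.

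\section{Privacy for Bin-Count Sequences}\label{sec:def}

Divide the observation window into $n$ bins of length $\Delta$. A dataset is a sequence $X=(X_1,\dots,X_n)$, where $X_k\in\mathbb{N}_0^d$ counts the events of each type in bin $k$. Two datasets are \emph{neighbors} if $\sum_k\|X_k-X_k'\|_1\le1$.

\begin{definition}[Differential Privacy]
An algorithm $\cA$ is $(\epsilon,\delta)$-differentially private on a class of datasets if
\[
\PP[\cA(X)\in S]\le e^\epsilon\,\PP[\cA(X')\in S]+\delta
\]
for every measurable $S$ and all neighbors $X,X'$ in the class.
\end{definition}

Our class consists of the datasets satisfying Assumption~\ref{ass} below. The constants in that assumption, the starting point and the step sizes are fixed independently of the data.

\section{Guarantees for Private Estimation of Hawkes Process}\label{sec:alg}

We describe the loss first, and then each algorithm with its guarantees. The appendix contains the proofs.

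\subsection{The Least Squares Procedure}

Fix a lag $1\le p<n$ and put $q=dp+1$. For $k=p+1,\dots,n$, let $Y$ have columns $X_k\in\RR^d$ and let $Z$ have columns $(X_{k-1}^\top,\dots,X_{k-p}^\top,1)^\top\in\RR^q$. Define
\[
A=\frac{ZZ^\top}{n-p},\qquad M=\frac{YZ^\top}{n-p},\qquad
\cL(U;X)=\frac12\fro{UA-M}^2\quad(U\in\RR^{d\times q}).
\]
The matrices $A$ and $M$ have nonnegative entries, $A$ is symmetric, and $\nabla\cL(U;X)=UA^2-MA$. The least squares estimator $\theta$ solves $\theta A=M$, and the parameter matrix is $H=\theta/\Delta$.

The two settings of \citet{zuo} are $\fro H\le B$ and $\|H\|_*\le r$. We write $\rho=\Delta B$ in the first and $\rho=\Delta r$ in the second.

\begin{assumption}\label{ass}
For a constant $R>0$, the data satisfy
\[
\fro A^2\le R,\qquad \fro M^2\le R,\qquad \fro{MA}\le\rho R.
\]
\end{assumption}

The first two inequalities are the assumption of \citet{zuo}. The third follows from either of their settings, because $MA=\theta A^2$ and $\fro\theta\le\rho$. It is all that we use from those settings, and it is automatic when $\rho\ge1$.

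Both algorithms access the data only through the noisy gradients
\begin{equation}\label{eq:y}
y_k=\nabla\cL(U_k;X)+\zeta_k,\qquad k=1,\dots,K-1,
\end{equation}
where the matrices $\zeta_k$ are independent and have independent $\mathcal N(0,\sigma^2)$ entries.

\subsection{Private Estimation of Bounded Parameters}

Let $\cB=\{U:\fro U\le\Delta B\}$.

\begin{algo}[Projected Gradient Descent]\label{alg:gd}
Start at $U_1\in\cB$. For $k=1,\dots,K-1$, draw $y_k$ as in \eqref{eq:y} and set $U_{k+1}=\mathrm{Proj}_{\cB}(U_k-\eta_ky_k)$. Return $U_K/\Delta$.
\end{algo}

The next two theorems hold for all learning rates, including the choice $\eta_k=\rho/\sqrt{k(4\rho^2R^2+dq\sigma^2)}$ of \citet[Appendix B]{zuo}.

\begin{theorem}[Privacy Guarantee]\label{thm:p1}
Suppose that Assumption~\ref{ass} holds and $\epsilon\le\log^2(K/\delta)$. Then Algorithm~\ref{alg:gd} with
\[
\sigma^2=\frac{8(\Delta B)^2R^2K\log^2(K/\delta)}{\epsilon^2}
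\]
is $(\epsilon,\delta)$-differentially private.
\end{theorem}

\begin{theorem}[Utility Guarantee]\label{thm:u1}
Under Assumption~\ref{ass}, every run of Algorithm~\ref{alg:gd} has excess loss at most $\frac52R(\Delta B)^2$. Hence, for $\epsilon=\cO(\sqrt{dq}\log(1/\delta))$ and all $K$ and $\sigma$,
\[
\EE\Big[\cL(U_K;X)-\min_{U\in\cB}\cL(U;X)\Big]
=\cO\bigg(\frac{R(\Delta B)^2\sqrt{d(dp+1)}}{\epsilon}\log\frac1\delta\bigg).
\]
\end{theorem}

The original utility statement is the case $K=\cO(1)$, with $R$ absorbed into the constant.

\begin{remark}[Range of $\epsilon$]
\citet{zuo} state no upper bound on $\epsilon$, but their privacy argument needs one. Strong composition with their per-iteration budget $\epsilon/(2\sqrt{K\log(1/\delta)})$ returns at least $\epsilon/\sqrt2+\epsilon^2/(4\log(1/\delta))$. This exceeds $\epsilon$ once $\epsilon>1.2\log(1/\delta)$. For $K\ge2$ and $\delta\le1/2$, all four of our theorems cover every $\epsilon\le2.7\log(1/\delta)$. Section~\ref{sec:examples} shows that the ranges in Theorems~\ref{thm:p1}--\ref{thm:p2} are the largest possible up to constants, already for $K=2$.
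\end{remark}

\subsection{Private Estimation of Low Rank Parameters}

Since $U$ estimates $\Delta H$, the constraint $\|H\|_*\le r$ gives the feasible set $\cC=\{U:\|U\|_*\le\Delta r\}$. (The radius is printed as $r$ in \citet{zuo}, whose estimates use $\Delta r$.)

\begin{algo}[Conditional Gradient]\label{alg:cg}
Start at $U_1\in\cC$. For $k=1,\dots,K-1$, draw $y_k$ as in \eqref{eq:y} and set
\[
V_k\in\argmin_{V\in\cC}\ip{V}{y_k},\qquad U_{k+1}=(1-\mu_k)U_k+\mu_kV_k.
\]
Here $\mu_k\in(0,1]$, and ties are broken by a fixed measurable rule. Return $U_K/\Delta$.
\end{algo}

\begin{theorem}[Privacy Guarantee]\label{thm:p2}
Suppose that Assumption~\ref{ass} holds and $\epsilon\le16\log^2(K/\delta)$. Then Algorithm~\ref{alg:cg}, with any step sizes and
\[
\sigma^2=\frac{128(\Delta r)^2R^2K\log^2(K/\delta)}{\epsilon^2},
\]
is $(\epsilon,\delta)$-differentially private.
\end{theorem}

Step sizes do matter for utility. The pseudocode of \citet{zuo} has the constant step $1/(K+2)$, whereas their proof follows the induction of \citet{jaggi}, which uses $2/(k+2)$. We treat both.

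\begin{theorem}[Utility Guarantee]\label{thm:u2}
Suppose that Assumption~\ref{ass} holds, $\delta\le1/2$ and $\epsilon=\cO(\sqrt q\log^{3/2}(1/\delta))$. Run Algorithm~\ref{alg:cg} with $\mu_k=2/(k+2)$, any $\sigma$, and $K\ge(\Delta r\epsilon/\sqrt{dp+1})^{2/3}$. Then
\[
\EE\Big[\cL(U_K;X)-\min_{U\in\cC}\cL(U;X)\Big]
=\cO\bigg(\frac{R(\Delta r)^{4/3}(dp+1)^{1/3}\log(1/\delta)}{\epsilon^{2/3}}\bigg).
\]
If $\Delta r=\cO(1)$, the bound holds for all step sizes, including $\mu_k=1/(K+2)$.
\end{theorem}

With the constant step and unbounded $\Delta r$, the bound is false (Section~\ref{sec:examples}). The original proof bounds the Gaussian width of $\cC$ by that of the unit ball, so it also needs $\Delta r=\cO(1)$. With decreasing steps, our proof covers every radius. Remark~\ref{rem:large} treats larger $\epsilon$.

\section{Examples}\label{sec:examples}

These examples explain the hypotheses and are not used in the proofs. Take $d=p=1$, $R=2$, $\delta\le1/4$, and the neighbors $X=(1,0,0)$ and $X'=(1,0,1)$. Then
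\[
A=A'=\frac12\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad
M=\theta=0,\qquad M'=(0,\tfrac12),\qquad\theta'=(-1,1).
\]
Both $\cB$ and $\cC$ are the disc of radius $\rho$. We use the noise levels of Theorems~\ref{thm:p1} and~\ref{thm:p2}.

\subsection{Limits of the Privacy Guarantees}

Let $K=2$, $U_1=0$ and $\ell=\log(2/\delta)$. Both algorithms return a positive multiple of $-y_1$, and both have $\sigma^2\le2^{10}\rho^2\ell^2/\epsilon^2$. The mean of $y_1$ is $0$ on $X$ and $-(\frac14,\frac12)$ on $X'$. So the second output coordinate is nonpositive with probability $\frac12$ on $X$, and with probability at most $e^{-1/(8\sigma^2)}$ on $X'$. Privacy therefore forces
\[
\frac14\le\exp\Big(\epsilon-\frac{\epsilon^2}{2^{13}\rho^2\ell^2}\Big).
\]
For $\rho=\sqrt2$, both estimators are feasible and Assumption~\ref{ass} holds, yet this inequality fails when $\epsilon\ge2^{15}\ell^2$. It also fails for fixed $\epsilon,\delta$ as $\rho\to0$. Thus the third inequality of Assumption~\ref{ass} cannot be dropped.

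\subsection{Limits of the Utility Guarantees}

We use the dataset $X$, whose loss is the positive definite form $\frac12\fro{UA}^2$, and start at $U_1=(\rho,0)$.

For Algorithm~\ref{alg:gd}, let $K=2$, $\rho=1$ and $\epsilon/\log(1/\delta)\to\infty$. Then $\sigma\to0$, the original learning rate tends to $1/4$, and $U_2\to U_1(I-A^2/4)\ne0$ in probability. The expected excess loss has a positive limit, while the rate in Theorem~\ref{thm:u1} tends to zero.

For Algorithm~\ref{alg:cg} with $\mu_k=1/(K+2)$, fix $\epsilon,\delta$ and let $\rho\to\infty$, with $K=\lceil(\rho\epsilon/\sqrt2)^{2/3}\rceil$. The gradients are uniformly $o(\sigma)$, so $V_k=-\rho y_k/\fro{y_k}$ has mean $o(\rho)$, uniformly in $k$. The weight of $U_1$ in $U_K$ is $(1-\frac1{K+2})^{K-1}\ge1/e$. Hence $\fro{\EE U_K}\ge\rho/e-o(\rho)$. By Jensen's inequality the expected excess loss is $\Omega(\rho^2)$, which is not $\cO(\rho^{4/3})$.

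\section{Conclusion and Discussion}\label{sec:conclusion}

One extrapolated run proves the privacy of both estimators. The update rule plays no role, so the argument applies to any method that sees its data only through Gaussian perturbations of queries with bounded sensitivity.

The proofs also show how conservative the guarantees are. Privacy holds for any two datasets satisfying Assumption~\ref{ass}, whether or not they are neighbors. Accordingly, every feasible matrix meets the bound of Theorem~\ref{thm:u1}, and the zero matrix meets that of Theorem~\ref{thm:u2}. Utility that improves with $n$ would require a sensitivity estimate that uses the neighbor relation. Such an estimate could replace \eqref{eq:sens} in our argument.

\appendix

\section{Proof of Theorem~\ref{thm:p1}}\label{app:p1}

\begin{proof}
Let $X,X'$ satisfy Assumption~\ref{ass}, and mark the quantities of $X'$ with primes. Since $0\preceq A^2,A'^2\preceq RI$, we have $\op{A^2-A'^2}\le R$. Since $MA$ and $M'A'$ have nonnegative entries, we have $\fro{MA-M'A'}^2\le2\rho^2R^2$. So for $\fro U\le\rho$,
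\begin{equation}\label{eq:sens}
v(U):=\nabla\cL(U;X)-\nabla\cL(U;X')\quad\text{satisfies}\quad
\fro{v(U)}\le(1+\sqrt2)\rho R\le\sqrt6\,\rho R.
\end{equation}

Each iterate $U_k$ is a fixed function of $y_1,\dots,y_{k-1}$, the same for every dataset. For $t\in\RR$, run the algorithm with $\nabla\cL(\cdot\,;X)+tv$ in place of the gradient. The list $y=(y_1,\dots,y_{K-1})$ then has the probability density
\[
f_t(y)=\prod_{k=1}^{K-1}(2\pi\sigma^2)^{-dq/2}
\exp\bigg(-\frac{\fro{y_k-\nabla\cL(U_k;X)-tv(U_k)}^2}{2\sigma^2}\bigg).
\]
The runs on $X$ and $X'$ are $t=0$ and $t=-1$.

Put $\kappa=3(K-1)\rho^2R^2/\sigma^2$ and $\lambda=4\log(1/\delta)/\epsilon$, and fix $y$. By \eqref{eq:sens}, the quadratic $\varphi(t)=\log f_t(y)+\kappa t^2$ is convex. Thus $(1+\lambda)\varphi(0)\le\lambda\varphi(-1)+\varphi(\lambda)$, that is,
\begin{equation}\label{eq:three}
f_0^{1+\lambda}\le e^{\kappa\lambda(1+\lambda)}\,f_{-1}^{\lambda}\,f_\lambda.
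\end{equation}

With $\ell=\log(K/\delta)$, the choice of $\sigma$ gives $\kappa=\frac38(1-\frac1K)\epsilon^2/\ell^2$. We have $\ell^2\ge\epsilon$ by hypothesis, and $\ell^2\ge4\log K\log(1/\delta)\ge(1-\frac1K)\lambda\epsilon$. Therefore
\begin{equation}\label{eq:const}
\kappa\le\tfrac38\epsilon\qquad\text{and}\qquad\kappa\lambda\le\tfrac38\epsilon.
\end{equation}
The exponential in \eqref{eq:three} is then at most $e^{3\lambda\epsilon/4}=e^{\lambda\epsilon}\delta$. Hence $f_0^{1+\lambda}\le(e^\epsilon f_{-1})^\lambda(\delta f_\lambda)$, which implies \eqref{eq:key}. Integrating over the set $E=\{y:U_K/\Delta\in S\}$ gives
\[
\PP[\cA(X)\in S]=\int_Ef_0\le e^\epsilon\int_Ef_{-1}+\delta\int_Ef_\lambda
\le e^\epsilon\,\PP[\cA(X')\in S]+\delta.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:u1}}

\begin{proof}
From now on we omit $X$ from the notation. Expanding the square gives $\cL(U)-\cL(0)=\frac12\fro{UA}^2-\ip{U}{MA}$. By Assumption~\ref{ass},
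\begin{equation}\label{eq:range}
-\rho^2R\le\cL(U)-\cL(0)\le\tfrac32\rho^2R\qquad\text{whenever }\fro U\le\rho.
\end{equation}
So every feasible point has excess loss at most $\frac52\rho^2R$. The stated rate follows because $\sqrt{dq}\log(1/\delta)/\epsilon=\Omega(1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:p2}}

\begin{proof}
Again $U_k$ is a fixed function of $y_1,\dots,y_{k-1}$, and $\fro{U_k}\le\|U_k\|_*\le\rho$. So Appendix~\ref{app:p1} applies. The new $\sigma$ divides $\kappa$ by $16$, and \eqref{eq:const} holds for all $\epsilon\le16\ell^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:u2}}

\begin{proof}
Condition on $U_k$ and put $g=\nabla\cL(U_k)$. Let $V^+$ and $V^-$ be the minimizers selected for $g+\zeta_k$ and $g-\zeta_k$. Since $\cC=-\cC$, we may compare $V^+$ with $-V^-$, and $V^-$ with $-V^+$. This gives
\[
\ip{V^++V^-}{g+\zeta_k}\le0,\qquad\ip{V^++V^-}{g-\zeta_k}\le0.
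\]
Adding cancels the noise. Both $V^+$ and $V^-$ have the conditional law of $V_k$, so $\EE\ip{V_k}{g}\le0$.

Expanding the square, and using $-\ip{U_k}{g}\le\cL(0)-\cL(U_k)$ from convexity, we get
\begin{align*}
\cL(U_{k+1})&=\cL(U_k)+\mu_k\ip{V_k-U_k}{g}+\tfrac12\mu_k^2\fro{(V_k-U_k)A}^2\\
&\le(1-\mu_k)\cL(U_k)+\mu_k\cL(0)+\mu_k\ip{V_k}{g}+2\mu_k^2\rho^2R.
\end{align*}
Thus $h_k=\EE\cL(U_k)-\cL(0)$ satisfies
\begin{equation}\label{eq:rec}
h_{k+1}\le\frac{k}{k+2}\,h_k+\frac{8\rho^2R}{(k+2)^2}.
\end{equation}
It follows that $h_k\le8\rho^2R/(k+2)$. Indeed, \eqref{eq:range} gives the case $k=1$, and the induction step is $(k+1)(k+3)\le(k+2)^2$.

Next, $\cL\ge0$ and $\cL(0)\le R/2$. Together with \eqref{eq:range}, this shows $\cL(0)-\min_{\cC}\cL\le R\min\{1,\rho^2\}\le R\rho^{4/3}$. By the choice of $K$,
\[
\EE\cL(U_K)-\min_{\cC}\cL\le R\rho^{4/3}+\frac{8\rho^2R}{K+2}
\le R\rho^{4/3}\Big(1+\frac{8q^{1/3}}{\epsilon^{2/3}}\Big).
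\]
Under the hypotheses on $\epsilon$ and $\delta$, both terms in parentheses are $\cO(q^{1/3}\epsilon^{-2/3}\log(1/\delta))$. This proves the first claim. If $\rho=\cO(1)$, then \eqref{eq:range} alone bounds the excess loss by $\frac52\rho^2R=\cO(R\rho^{4/3})$ for all step sizes, which proves the second.
\end{proof}

\begin{remark}[Larger $\epsilon$]\label{rem:large}
We do not claim the rate of Theorem~\ref{thm:u2} outside its range of $\epsilon$. There, the original computation gives a weaker bound, which \eqref{eq:rec} also recovers. Compare with a minimizer $U^*$ in place of $0$. The choice of $V_k$ gives
\[
\EE\ip{V_k-U^*}{g}\le\EE\ip{U^*-V_k}{\zeta_k}\le\rho\,\EE\op{\zeta_k}\le2\rho\sigma\sqrt q,
\]
by Gordon's bound $\EE\op{\zeta_k}\le\sigma(\sqrt d+\sqrt q)$ \citep[Theorem 5.32]{vershynin}. So $\EE\cL(U_k)-\cL(U^*)-2\rho\sigma\sqrt q$ satisfies \eqref{eq:rec}, and the expected excess loss is at most $8\rho^2R/(K+2)+2\rho\sigma\sqrt q$. Take $\sigma$ from Theorem~\ref{thm:p2} and $K=\lceil(\rho\epsilon/\sqrt q)^{2/3}\rceil$, using \eqref{eq:range} if $K=1$. For every $\epsilon$, this gives the rate of Theorem~\ref{thm:u2} with $1+\rho\log(K/\delta)$ in place of $\log(1/\delta)$. It is the bound that \citet[Appendix D]{zuo} obtain once the radius and the term $\log K$ are retained.
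\end{remark}

\end{document}
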